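# Nearly Tight Bounds on the Number of Ellipsoid Minimizations Needed to Minimize a General Convex Function over a Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapoor and Vaidya observed that a convex function can be minimized over an $n$-dimensional simplex, to $L$ bits, by minimizing it over $O(nL\log n)$ ellipsoids. We ask how many such minimizations are necessary when they are the only access to a general convex function. In the first part of the paper we show that $n^{1/2-o(1)}$ are needed at accuracy $n^{-5}$. The bound holds for randomized algorithms that receive exact answers about ellipsoids of any shape and position. It survives if the algorithm may also minimize the function plus any convex polynomial of degree $o(\log n)$. The hard functions are not quadratic. In the second part we show that $O(\sqrt n\,L\log n)$ inscribed ellipsoids suffice when $L\ge 2\ln n$, so the exponent $1/2$ is exact. If only inscribed ellipsoids are allowed, $\Omega(\min\{n,\sqrt n\,L\})$ are necessary in that range.

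## 1. Arbitrary Ellipsoids

### 1.1. Introduction

We study the problem

$$\min f(x)\qquad\text{s.t. } x\in P,$$

where $P\subset R^n$ is a known polytope and $f:R^n\to R$ is an unknown convex function. When $0\le f\le1$ on $P$ and the permitted error is $\epsilon$, we write $L=\ln(1/\epsilon)$.

In extending Karmarkar's method [7] to quadratic programming, Kapoor and Vaidya [6] reduced this problem to $O(NL\log N)$ minimizations of $f$ over ellipsoids, where $N$ counts the inequalities. They pointed out that the reduction uses only the convexity of $f$. Path following later replaced $N$ by $\sqrt N$ for linear [13] and quadratic [10] objectives. Tran-Dinh, Kyrillidis and Cevher [15] did the same for general $f$, with steps that minimize $f$ plus a quadratic. Each of these methods treats the objective exactly and replaces the polytope by a quadratic model. We ask whether some other sequence of models, perhaps random or of higher degree, can beat the square root.

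The published lower bounds that we know restrict the method or the metric. Todd and Ye [14] prove a bound of order $n^{1/3}$ for long-step primal-dual algorithms. The bounds in [1, 4] concern methods that follow a central path. Carmon et al. [3] determine the complexity of minimization over Euclidean balls of a fixed radius. Woodworth and Srebro [16] treat Euclidean proximal steps, and Kornowski and Shamir [8] treat deterministic methods based on matrix-vector products.

We allow unlimited computation and two kinds of queries. For a convex function $q$ and a chosen subgradient $g$ at $x$, put
$$D_q(x'|x)=q(x')-q(x)-g^T(x'-x).$$

* An *ellipsoid query* names $E=\{c+Q\zeta:\|\zeta\|\le1\}$, where $Q$ is positive semi-definite. The answer is a minimizer of $f$ over $E$ and its value. $E$ need not lie in $P$.
* A *model query with constant $\kappa\geq 1$* names a closed proper convex function $q$ such that, for all $x$, $h$ and subgradients at $x$,
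$$D_q(x+2h|x)\le\kappa\,D_q(x+h|x).\tag{1}$$
The answer is a minimizer $x$ of $f+q$ and the value $f(x)$.

By Chebyshev's bound on the growth of polynomials, a convex polynomial of degree $d$ satisfies (1) with $\kappa=6^d$. This remains true if it is set to $+\infty$ off an affine subspace. In particular, evaluating $f$ at a point is a model query.

**Theorem 1.** Fix an integer $p\ge100$ and let $n\to\infty$. Let $P\subset R^n$ be a full-dimensional polytope having a vertex that lies on exactly $n$ facets. There is a distribution on positive convex functions $f$, for which all queries have unique answers, with the following property. Suppose a randomized algorithm makes at most $n^{1/2-17/p}$ queries, each an ellipsoid query or a model query with $\kappa\le n^{1/(2p)}$. Then with probability $1-o(1)$ its output $\bar x\in P$ satisfies
$$f(\bar x)>2\min_Pf.$$
If $P$ is the simplex $\{x\ge0:\sum x_k\le1\}$ or the cube $[0,1]^n$, we may also require that $0\le f\le1$ on $P$ and conclude that $f(\bar x)>\min_Pf+n^{-5}$.

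The function hides a chain of stages. Such chains go back to Nemirovski and Yudin [11], and exact shielding of the later stages appears in [2, 16]. The new difficulty is that an ellipsoid can couple the known and unknown coordinates in any linear way. We overcome it by a symmetry argument. Each stage is a pair of coordinates, and passing the stage moves one of them much more than the other. Condition (1) says that a profitable move can be reversed at comparable cost. It follows that for at least one of the two orders of the pair, little force reaches the next stage. For this argument $f$ itself must nearly satisfy (1), while still shielding its later stages exactly. Conditions of type (1) are familiar from the theory of the Monge-Ampère equation [5].

In section 1.2 we construct $f$, and in section 1.3 we give its optimality conditions. Section 1.4 shows when the later stages stay hidden, and section 1.5 contains the symmetry argument. In section 1.6 we reduce ellipsoid queries to model queries. In section 1.7 we count the queries.

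### 1.2. The objective function

Both kinds of queries are invariant under affine changes of coordinates. So we may assume that
$$\{x\ge0:\textstyle\sum x_k\le\sqrt n\}\subseteq P\subseteq\{x\ge0\}.$$
Throughout Part 1, $n$ is large and $C$ denotes constants that depend only on $p$. Let $r=p/(p-1)$, $\omega=n^{1/p}$, and
$$M=\omega^2,\quad B=\omega^8,\quad T=\lfloor\sqrt n/\omega^{16}\rfloor,\quad \tau=\omega/\sqrt n,\quad s_0=\omega^{-4},\quad \eta=s_0^p=n^{-4}.$$

Choose distinct indices $i_1,j_1,\dots,i_T,j_T$ uniformly at random. *Stage* $\sigma$ is the ordered pair $(i_\sigma,j_\sigma)$. Let $S_\sigma=\{i_\sigma,j_\sigma\}$ and $H_m=S_1\cup\dots\cup S_m$. Put $d_0=d_T=0$ and
$$d_\sigma=e_{j_\sigma}-e_{i_\sigma}\quad(0<\sigma<T),\qquad b_\sigma=M(Be_{j_\sigma}+d_\sigma-d_{\sigma-1})\quad(1\le\sigma\le T).$$

At *level* $m$ we use variables $w=(y,\lambda,a)$. Here $y\in R^n$, $\lambda\in R^m$, and $a=(a^1,\dots,a^m)$, where $a^\sigma$ is supported on $S_\sigma\cup\dots\cup S_m$. Define
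$$\phi(s)=\max\{s^p-\eta,0\},\qquad \psi(s)=\max\{s^r,s_0s\},\qquad z(w)=y_{H_m}-\frac1T\sum_{\sigma\le m}a^\sigma,$$
$$G_m(w)=\|y\|^2+T\|z(w)\|^2+\frac1T\sum_{\sigma\le m}\Big(\phi(\|a^\sigma\|_r)+\psi\big(\|(\lambda_\sigma,\dots,\lambda_m)\|_p\big)\Big).$$
The function $G_m$ is convex, even and coercive, and vanishes at $0$. Hence $\nu(w)=\inf\{t>0:G_m(w/t)\le1\}$ is a norm. Call $(x,w)$ *feasible* if
$$\lambda_1=1,\qquad x=y+\sum_{\sigma\le m}\lambda_\sigma b_\sigma .$$
Let $f_m(x)$ be the least value of $\nu(w)^2$ over feasible $(x,w)$. This is a positive convex function that depends only on the first $m$ stages. The objective is $f=f_T$.

**Lemma 1.** $\min_Pf\le\omega$. If $m<T$ and $x\ge0$ then $f_m(x)\ge\omega^3/9$.

**Proof.** At level $T$ take $y=0$, $a=0$ and $\lambda=(1,\dots,1)$. Then $x=MB\sum e_{j_\sigma}$ lies in $P$, and $\nu(w)\le T^{1/p}\le\sqrt\omega$.

Now let $m<T$. Coordinate $i_\sigma$ of $\sum\lambda_\sigma b_\sigma$ is $-M(\lambda_\sigma-\lambda_{\sigma+1})$, where $\lambda_{m+1}=0$. These coordinates sum to $-M$, so $x\ge0$ forces $\|y_{H_m}\|_1\ge M$. On the other hand, if $G_m(w)\le1$ then Hölder's inequality gives
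$$\|y_{H_m}\|_1\le\sqrt{2T}\,\|z(w)\|+\frac{(2T)^{1/p}}T\sum_\sigma\|a^\sigma\|_r\le\sqrt2+(2T)^{1/p}(1+\eta)^{1/p}\le3\sqrt\omega .$$
Thus $\nu(w)\ge M/(3\sqrt\omega)$ for feasible $(x,w)$ with $x\geq0$. ■

The corners of $\phi$ and $\psi$ will hide the later stages. The next lemma shows that they cost only an additive $\eta$ in (1). Its proof is in the Appendix. We write $G$ for $G_m$ when the level is clear.

**Lemma 2.** For all points and all choices of subgradients,
$$D_G(\xi|\xi')\le C\big(D_G(\xi'|\xi)+\eta\big),\qquad D_G(\xi+2h|\xi)\le C\big(D_G(\xi+h|\xi)+\eta\big).$$

### 1.3. Optimality conditions

For a closed proper convex $q$, let Problem $\Pi_m(q)$ be
$$\min\ \Psi(x,w)=q(x)+\nu(w)^2\qquad\text{s.t. }(x,w)\text{ is feasible at level }m.$$
A solution exists, since $q$ has an affine minorant and $\nu^2$ grows quadratically in $(x,w)$ on the feasible set. For a feasible point write
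$$\nu=\nu(w),\qquad \xi=w/\nu=(\hat y,\hat\lambda,\hat a),\qquad v=\nabla_yG(\xi)=2\hat y+2Tz(\xi).$$
The subgradients of $\nu(\cdot)$ at $w$ are the vectors $g/\gamma$, where $g\in\partial G(\xi)$ and $\gamma=g^T\xi$. Since $\gamma=1+D_G(0|\xi)$, Lemma 2 gives $1\le\gamma\le C$.

A feasible point is optimal exactly when some $g=(v,g_\lambda,g_a)\in\partial G(\xi)$ satisfies
$$g_a=0,\qquad (g_\lambda)_\sigma=v^Tb_\sigma\ \ (2\le\sigma\le m),\qquad -u\in\partial q(x),\ \text{ where }u=2\nu v/\gamma.\tag{2}$$
Divergences based at a solution are always taken with these subgradients. The *tension* of a solution is
$$F=|v^Td_m|.$$

**Lemma 3.** Let $(x,w)$ solve $\Pi_m(q)$.

(a) Let $(x',w')$ have $\lambda'_1=1$, and put $\delta=x'-y'-\sum\lambda'_\sigma b_\sigma$. Then
$$D_{\nu^2}(w'|w)=\nu'^2-\nu^2-u^T(x'-x-\delta),$$
$$\Psi(x',w')=\Psi(x,w)+D_q(x'|x)+D_{\nu^2}(w'|w)-u^T\delta .$$

(b) For $w'\neq0$, with $\nu',\xi',v'$ defined as above,
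$$D_{\nu^2}(w'|w)=(\nu'-\nu)^2+\frac{2\nu\nu'}\gamma D_G(\xi'|\xi),\qquad \|\hat y'-\hat y\|+\|v'-v\|\le5\sqrt{T\,D_G(\xi'|\xi)} .$$

(c) $(1+\|x\|)/n\le\nu\le n(1+\|x\|)$ and $\|u\|\le n\nu$. More generally $f_m(x')\le n^2(1+\|x'\|)^2$ for all $x'$.

(d) If $m\ge T/2$ then $|\lambda_m|\le2\nu$ and $F\le C$.

(e) All solutions have the same $x$, $y$, $\nu$ and $v$.

**Proof.** (a) By (2), $g^T(w'-w)=v^T(x'-x-\delta)$. Both identities follow.

(b) The first identity is an expansion using $D_G(\xi'|\xi)=g^T(\xi-\xi')$; it does not use optimality. The quadratic terms of $G$ give $D_G(\xi'|\xi)\ge\|\hat y'-\hat y\|^2+T\|z(\xi')-z(\xi)\|^2$, and this implies the inequality.

(c) From $G(\xi)=1$ we get $\|\hat y\|\le1$, $|\hat\lambda_\sigma|\le T$ and $\|v\|\le2+2\sqrt T$. This bounds $\|u\|$. As $\hat\lambda_1=1/\nu$ and $\|b_\sigma\|\le2MB$, it also gives $(1+\|x\|)/\nu\le T+1+2MBT^2\le n$. For the upper bounds take $\lambda=e_1$ and $a=0$.

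(d) Each of the $m$ terms $\psi$ in $G(\xi)$ is at least $|\hat\lambda_m|^r$, so $|\hat\lambda_m|\le2$. Also some $\sigma\le m$ has $\phi(\|\hat a^\sigma\|_r)\le2$. For $k\in S_m$, the condition $g_a=0$ on $a^\sigma$ then gives $2T|z(\xi)_k|\le p\|\hat a^\sigma\|_r^{p-1}\le3p$. Hence $F\le2(2+3p)$.

(e) For a second solution, (a) and (b) give $\nu'=\nu$ and $D_G(\xi'|\xi)=0$. So $y'=y$ and $v'=v$. The divergence of the term $\psi(\|\hat\lambda\|_p)$ also vanishes. As $\psi$ has positive slope and the $p$-norm is strictly convex, $\lambda'$ is a multiple of $\lambda$. Since $\lambda'_1=\lambda_1=1$, we have $\lambda'=\lambda$ and $x'=x$. ■

We next transfer Lemma 2 from $G$ to $\nu^2$.

**Lemma 4.** Let $\nu=\nu(w)>0$ and $\nu_0=\nu(w_0)$ differ by a factor of at most $K\geq1$. Put $\alpha=1/(2K)$ and $w'=w_0+\alpha(w_0-w)$. Then
$$D_{\nu^2}(w'|w)\le CK\big(D_{\nu^2}(w_0|w)+\eta\nu_0^2\big).$$

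**Proof.** Let $t=\nu_0+\alpha(\nu_0-\nu)$, which lies in $[\nu_0/2,2\nu_0]$. Then
$$w'/t=\xi+(1+\beta)(\xi_0-\xi),\qquad\beta=\alpha\nu/t\le1.$$
Put $D=D_G(\xi_0|\xi)=g^T(\xi-\xi_0)$, and note that $D\le2\gamma$.

Since $G(\xi)=G(\xi_0)=1$, convexity gives $G(w'/t)\ge1$. Since $g^T(\xi_0-\xi)\le0$, Lemma 2 gives $G(w'/t)\le1+C(D+\eta)$. So $\nu(w')=t(1+\chi)$ with $0\le\chi\le C(D+\eta)\le C$. Using $t-\nu=(1+\alpha)(\nu_0-\nu)$,
$$D_{\nu^2}(w'|w)=(t-\nu+t\chi)^2+2\nu t\Big(\chi+\frac{(1+\beta)D}\gamma\Big)\le C(\nu_0-\nu)^2+C(\nu_0^2+\nu\nu_0)(D+\eta).$$
Now compare with the formula for $D_{\nu^2}(w_0|w)$ in Lemma 3(b). ■

### 1.4. Hiding the later stages

For $k=1,2$, call a solution at level $m<T$ *$k$-settled* if $F\le kB\tau$ and
$$\sum_{m<\sigma\le t}\|\hat y_{S_\sigma}\|_1\le k\tau(t-m)\qquad\text{for all } m<t\le T.\tag{3}$$

**Lemma 5.** Suppose the solution of $\Pi_m(q)$ is 2-settled, and let $m<m'\le T$. Then the solution of $\Pi_{m'}(q)$ has the same $x$ and $\nu$.

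**Proof.** Extend $\lambda$ and $a^1,\dots,a^m$ by zeros. Lay intervals of length $|\hat y_k|$, $k\in H_{m'}\setminus H_m$, end to end in order of stage, and cut the result into pieces of length $2\tau$. Let $\hat a^{m+l}$ consist of the signed amounts in the $l$th piece, multiplied by $T$.

By (3), stage $t$ meets only pieces $l\le t-m$, so these vectors have the permitted supports. They make $z$ vanish on the new coordinates. They also satisfy $\|\hat a^\sigma\|_r\le2T\tau\le s_0$, so their terms $\phi$ vanish. Thus $G_{m'}=1$ at the extension of $\xi$, and $\nu$ is unchanged.

It remains to check (2). Off $H_m$ we have $v=2\hat y$. Hence for $m<t\le m'$,
$$\sum_{m<\sigma\le t}|v^Tb_\sigma|\le M\big(F+(2B+4)\,2\tau(t-m)\big)\le7MB\tau(t-m)\le\frac{s_0}T(t-m).$$
Let $w'$ be any point at level $m'$, and let $w''$ be its restriction to level $m$. Then
$$G_{m'}(w')\ge G_m(w'')+\frac{s_0}T\sum_{\sigma>m}\max_{t\ge\sigma}|\lambda'_t|\ge G_m(w'')+\sum_{\sigma>m}(v^Tb_\sigma)\lambda'_\sigma .\tag{4}$$
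The second step is summation by parts, since the maxima do not increase with $\sigma$. Equality holds in (4) at the extension of $\xi$. Extend $g$ by $v^Tb_\sigma$ on the new $\lambda_\sigma$ and by zeros on the new entries of $a$. The result is a subgradient of $G_{m'}$ that has the same $\gamma$ and satisfies (2). ■

### 1.5. Reducing the tension

**Lemma 6.** Let $T/2\le m\le T-2$. Fix the first $m$ stages, and a function $q$ that satisfies (1) with $\kappa\le\sqrt\omega$. Let $F$ be the tension in $\Pi_m(q)$. With probability at least $1/3$ over stage $m+1$, the tension in $\Pi_{m+1}(q)$ is at most $\max\{F/\omega,B\tau\}$.

**Proof.** Let $(x_0,w_0)$ solve $\Pi_m(q)$, with value $V_0$. We have $\|\hat y_0\|\le1$, and at least $n/2$ indices are unused. By Markov's inequality, the set $S=S_{m+1}$ satisfies $\|(\hat y_0)_S\|_1\le\tau$ with probability $1-o(1)$. Fix such a set $S$. Its two orders, denoted $+$ and $-$, are equally likely. It suffices to show that one of them gives the stated bound.

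The function $G_{m+1}$ is the same for both orders. Only the last column $b_{m+1}=b^\pm$ differs. Writing $d^\pm$ for $d_{m+1}$, we have
$$b^+-b^-=M(B+2)\,d^+.\tag{5}$$
Let $(x^\pm,w^\pm)$ be the two solutions, with values $V^\pm$, tensions $F^\pm$, and last coefficients $\Lambda^\pm=\lambda^\pm_{m+1}$. Name the orders so that $|\Lambda^+|\le|\Lambda^-|$, and put $\Lambda=|\Lambda^-|$. We shall bound $F^+$.

Extend $w_0$ to level $m+1$ with $\lambda_{m+1}=0$ and $a^{m+1}=T(y_0)_S$. As in Lemma 5, its norm $\nu_0$ is unchanged. It is feasible for both orders, so the gains $\Delta^\pm=V_0-V^\pm$ are nonnegative.

By the first inequality in (4), the old subgradient extended by zeros is still a subgradient. So $w_0$ solves the level $m+1$ problem in which the last column is replaced by $0$. Lemma 3(a) does not depend on the form of the columns, and we apply it to this problem with $\delta=\Lambda^\pm b^\pm$. Put $F'=F+3B\tau$. Since $|v_0^Tb^\pm|\le MF'$, we get
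$$\Delta^\pm+D_{\nu^2}(w^\pm|w_0)\le2MF'\nu_0|\Lambda^\pm|.\tag{6}$$
By Lemma 3(b) and (d) this implies $(\nu^\pm-\nu_0)^2\le CM\nu_0\nu^\pm$. Thus $\nu^\pm$ and $\nu_0$ differ by a factor of at most $K=CM$.

*Case 1.* $\Lambda\le\nu_0/n^2$. By (6) and Lemma 3(b), $D_G(\xi^+|\xi_0)\le CM^2/n^2$, and so $\|v^+-v_0\|\le\tau$. Since $|v_0^Td^+|\le2\tau$, we have $F^+\le4\tau\le B\tau$.

*Case 2.* $\Lambda>\nu_0/n^2$. We reverse the move made under the order $-$. With $\alpha=1/(2K)$, let
$$(x',w')=(x_0,w_0)+\alpha\big((x_0,w_0)-(x^-,w^-)\big).$$
This point is feasible for the order $-$. By Lemma 3(a),
$$\Delta^-=D_q(x_0|x^-)+D_{\nu^2}(w_0|w^-).$$
So Lemma 3(a), condition (1) and Lemma 4 give
$$\Psi(x',w')-V^-=D_q(x'|x^-)+D_{\nu^2}(w'|w^-)\le C\kappa M(\Delta^-+\eta\nu_0^2).\tag{7}$$

Now apply Lemma 3(a) at the solution for the order $+$. By (5), any point that is feasible for the order $-$ satisfies
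$$\Psi\ge V^++\lambda_{m+1}\,M(B+2)\,(u^+)^Td^+ .$$
The points $(x^-,w^-)$ and $(x',w')$ have $\lambda_{m+1}=\Lambda^-$ and $\lambda_{m+1}=-\alpha\Lambda^-$. These have opposite signs, so the last term is nonnegative for one of them. Using $V^-\le V_0$, then (7), and then (6),
$$\alpha\Lambda MB\,|(u^+)^Td^+|\le\Delta^++C\kappa M(\Delta^-+\eta\nu_0^2)\le C\kappa M^2F'\nu_0\Lambda+C\kappa M\eta\nu_0^2 .$$
Finally $|(u^+)^Td^+|=2\nu^+F^+/\gamma^+\ge\nu_0F^+/(CM)$. Therefore
$$F^+\le\frac{C\kappa M^3}BF'+\frac{C\kappa M^2}B\,\eta n^2\le C\omega^{-3/2}(F+3B\tau)+n^{-2}\le\max\{F/\omega,B\tau\}.\quad■$$

### 1.6. Answering ellipsoid queries

The indicator function of an ellipsoid does not in general satisfy (1). As in [6], we search for its Lagrange multiplier. We must show that a short search suffices for an exact answer, however badly the ellipsoid is conditioned.

Let $E=\{c+Q\zeta:\|\zeta\|\le1\}$, and let $Q^\dagger$ be the pseudoinverse of $Q$. For $0<\theta\le\infty$ let
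$$q_\theta(x)=\|Q^\dagger(x-c)\|^2/(2\theta)$$
on the affine hull of $E$, and $q_\theta=+\infty$ elsewhere. This is a model query with $\kappa=4$.

At a given level, let $x(\theta)$ solve $\Pi_m(q_\theta)$. Put $\ell(\theta)=\|Q^\dagger(x(\theta)-c)\|$ and $\ell(0)=0$. Comparing the objectives at two solutions shows that $\ell(\theta)$ is nondecreasing and that $f_m(x(\theta))$ is nonincreasing.

**Lemma 7.** There is a grid of at most $n^{24}$ points of $[0,\infty]$, containing both ends and depending only on $E$, with the following property. Fix a level $m<T$. Let $\theta''<\theta'$ be consecutive grid points such that $\ell(\theta'')<1$, and either $\ell(\theta')\ge1$ or $\theta'=\infty$. If the solution of $\Pi_m(q_{\theta'})$ is 1-settled, then the solution at level $m$ for the indicator function of $E$ is 2-settled.

**Proof.** Let $\rho=\min_{x\in E}(1+\|x\|)$. Let $R(\theta)=(I+\theta Q^2)^{-1}$, extended continuously to $\theta=\infty$. In an eigenbasis of $Q$ this matrix is diagonal, with nonincreasing entries $R_k(\theta)\in[0,1]$. Choose the grid so that each of the $2n$ monotone functions
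$$R_k(\theta),\qquad\min\{R_k(\theta)|c_k|/\rho,\ 2n^2\}$$
varies by at most $n^{-20}$ between consecutive points. The condition $-u\in\partial q_\theta(x)$ can be written as
$$u=R(\theta)(u-x+c).\tag{8}$$

Let $(x,w)$ be the solution for $E$, with $u$ as in (2). It also solves $\Pi_m(q_\theta)$ for $\theta=1/\|Qu\|\in(0,\infty]$, and $\ell(\theta)=1$ unless $\theta=\infty$. Hence $\theta>\theta''$. If $\theta>\theta'$ then $1\le\ell(\theta')\le\ell(\theta)\le1$. In that case $x(\theta')$ itself minimizes $f_m$ over $E$, and we are done. So assume $\theta''<\theta\le\theta'$.

Let $(x',w')$ solve $\Pi_m(q_{\theta'})$, so that $\nu'\le\nu$. By Lemma 3(c), $\rho/n\le\nu\le n\rho$, and $x,x',u,u'$ all have length at most $n^2\rho$. By (8), $\|R(\theta)c\|\le2n^2\rho$. So the truncation at $2n^2$ has no effect at $\theta$ or at $\theta'$. Writing $R'=R(\theta')$, the vector
$$h=(R(\theta)-R')(u-x+c)$$
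therefore has length at most $3n^{-18}\rho$.

Put $s=(u-u')-(x-x')$. Subtracting the two instances of (8) gives
$$u-u'=R's+h,\qquad x-x'=(R'-I)s+h.$$
Since $R'(R'-I)$ is negative semi-definite, Lemma 3(a) yields
$$D_{\nu^2}(w'|w)+D_{\nu^2}(w|w')=(u-u')^T(x-x')\le\|h\|\|s\|+\|h\|^2\le n^{-15}\rho^2 .$$
By Lemma 3(b) we get in turn $\nu'\ge\rho/(2n)$, $D_G(\xi'|\xi)\le n^{-12}$, and $\|\hat y'-\hat y\|+\|v'-v\|\le n^{-5}$. This is less than $\tau/2$, so $(x,w)$ is 2-settled. ■

### 1.7. Counting the queries

**Proof of Theorem 1.** Fix the random bits of the algorithm. After it outputs $\bar x$, let it evaluate $f(\bar x)$ repeatedly. We may assume that it responds to every history, consistent or not, with a legal query.

Replace each ellipsoid query by a binary search for the grid points $\theta'',\theta'$ of Lemma 7, followed by one more query $q_{\theta'}$. This takes $O(\log n)$ model queries. When the last of them is answered at level $m$, we give the algorithm the minimizer of $f_m$ over $E$ and its value.

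Condition (3) involves stages that have not yet been exposed. To avoid conditioning on them, we answer tentatively and retract answers that later violate it.

```
PROCEDURE SIMULATE
Begin
  m := ⌈T/2⌉; expose stages 1,...,m; LIST := empty
  Repeat ⌊T/(3p)⌋ times
    Begin
      q := the model query that follows the answers in LIST
      Expose p more stages; m := m + p
      If the solution of Π_m(q) has tension at most Bτ
        then append it to LIST as a record of level m
      PRUNE
    end
  Expose all remaining stages; PRUNE
end.
```

Here PRUNE finds the first record, if any, that violates (3) with $k=1$ for an exposed $t$. It deletes that record and all later ones.

Every record in the final list is 1-settled. By Lemma 5 it gives the right answer at all higher levels, including level $T$. Consider an ellipsoid query whose search is completed in the final list. The hypotheses of Lemma 7 hold at the level of its last record. So Lemmas 7 and 5 show that it too was answered correctly. Answers are unique by Lemma 3(e). Hence the final list describes an initial part of the true run on $f$.

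We now show that this list is long. In each round, $q$ is determined by the stages exposed before the round. Its tension at that level is at most $C$, by Lemma 3(d). Since $C/\omega^p\le B\tau$, applying Lemma 6 $p$ times shows that a record is appended with conditional probability at least $3^{-p}$. So with probability $1-o(1)$, at least $T/C$ records are appended.

Next fix a record of level $m$, and condition on the first $m$ stages. If its first violation is at $t=m+j$, it causes at most $2j$ deletions. Suppose that $J\le j<2J$, where $J$ is a power of two. Then the sum of $|\hat y_k|$ over the next $\min\{2J,T-m\}$ stages exceeds $\tau J$.

This sum has at most $4J$ terms, drawn without replacement from at least $n/2$ numbers whose squares add up to at most one. Its mean is at most $4J\sqrt{2/n}\le\tau J/2$, and its variance is at most $8J/n$. By Chebyshev's inequality it exceeds $\tau J$ with probability at most $32/(\omega^2J)$. Summing over $J$, the record causes $O(\omega^{-2}\log n)=o(1)$ deletions in expectation. By Markov's inequality, the final list has $\Omega(T)$ records with probability $1-o(1)$.

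An algorithm with $n^{1/2-17/p}$ queries reaches the evaluation of $f(\bar x)$ within $o(T)$ records. So with probability $1-o(1)$ we have $f(\bar x)=f_m(\bar x)$ for some $m<T$. Lemma 1 then gives
$$f(\bar x)\ge\omega^3/9>2\min_Pf+1 .$$
For the simplex and the cube, use the function $f(\sqrt n\,x)/n^5$. By Lemma 3(c) its values on $P$ lie in $[0,1]$. ■

## 2. Inscribed Ellipsoids

### 2.1. Introduction

The ellipsoids used in [6] lie inside the polytope. We show that such ellipsoids already attain the exponent of Theorem 1, and we determine how their number depends on $L$.

**Theorem 2.** Let $P$ be a convex body with a $\vartheta$-self-concordant barrier whose minimizer is known. Let $f$ be convex with $0\le f\le1$ on $P$, and let $0<\epsilon<1$. A deterministic algorithm minimizes $f$ over $P$ to within $\epsilon$ using $O(\sqrt\vartheta\,\log(2\vartheta/\epsilon)\log(2\vartheta))$ queries on ellipsoids contained in $P$.

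A polytope with $N$ facets has a barrier with $\vartheta=N$. If only queries are counted, one may take $\vartheta=n$ for every convex body [9]. Theorems 1 and 2 together show that on the simplex and the cube, at accuracy $n^{-5}$, the deterministic and randomized complexities are both $n^{1/2+o(1)}$.

**Theorem 3.** Let $P$ be the simplex or the cube, let $n$ be large, and let $\epsilon\le n^{-2}$. Suppose a randomized algorithm queries only ellipsoids contained in $P$. Suppose it reaches error $\epsilon$ with probability at least $2/3$ for every piecewise linear convex $f$ with $0\le f\le1$ on $P$, whichever minimizers the oracle returns. Then it makes $\Omega(\min\{n,\sqrt n\,L\})$ queries in the worst case.

The algorithm of section 2.2 is proximal path following, as in [15]. Its steps are implemented by a search over slices, an idea taken from [6]. Theorem 3 is proved in section 2.3.

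### 2.2. Algorithm

Let $\Phi$ be the barrier and let $\|h\|_x^2=h^T\nabla^2\Phi(x)h$. We use the following facts [12, Chapter 4], in which $s=\|h\|_x$.

1. $D_\Phi(x+h|x)\ge s-\ln(1+s)$.
2. If $s<1$ then $x+h\in P$, $D_\Phi(x+h|x)\le-s-\ln(1-s)$, and the norms at $x$ and $x+h$ agree within a factor $1-s$.
3. $|\nabla\Phi(x)^Th|\le\sqrt\vartheta\,s$, and $\nabla\Phi(x)^T(x'-x)\le\vartheta$ for all $x'\in P$.

**Proof of Theorem 2.** Let $x(t)$ minimize $tf+\Phi$. By convexity of $f$,
$$(tf+\Phi)(x)-(tf+\Phi)(x(t))\ge D_\Phi(x|x(t)).\tag{9}$$
Let $\beta$ be a small absolute constant. We start with $t=0$ and $x=x(0)$, and maintain $\|x-x(t)\|_{x(t)}\le\beta$. The next parameter is $t'=\beta^4$ if $t=0$, and $t'=(1+\beta^2/\sqrt\vartheta)\,t$ otherwise.

Let $h=x(t')-x(t)$. If $t=0$ then $D_\Phi(x(t')|x(0))\le\beta^4$. Otherwise (9) and the optimality of $x(t')$ give
$$D_\Phi(x(t')|x(t))\le\frac{\beta^2}{\sqrt\vartheta}\nabla\Phi(x(t))^Th\le\beta^2\|h\|_{x(t)}.$$
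In both cases $\|h\|_{x(t)}=O(\beta^2)$. So $h^*=x(t')-x$ satisfies $\|h^*\|_x\le2\beta$.

Let $\rho$ range over the multiples of $\beta^2$ in $(0,3\beta]$, and let $s$ range over the multiples of $\beta^4$ in $[-\sqrt\vartheta,\sqrt\vartheta]$. Define
$$E(s,\rho)=\Big\{x+h:\ \frac{\|h\|_x^2}{\rho^2}+\frac{(\nabla\Phi(x)^Th-s)^2}{\beta^6}\le1\Big\}\subseteq P .$$
Among the nonempty ellipsoids, find the one that minimizes
$$t'\min_{E(s,\rho)}f+s+\rho^2/2,$$
and move to the minimizer of $f$ on it. For each of the $O(1)$ values of $\rho$ this expression is convex in $s$. So binary search needs $O(\log 2\vartheta)$ queries.

On $E(s,\rho)$ we have $\Phi\le\Phi(x)+s+\rho^2/2+O(\beta^3)$. Now take $s$ within $\beta^4$ of $\nabla\Phi(x)^Th^*$, and $\rho$ between $\|h^*\|_x+\beta^2$ and $\|h^*\|_x+2\beta^2$. This ellipsoid contains $x(t')$, and $\Phi(x(t'))\ge\Phi(x)+s+\rho^2/2-O(\beta^3)$. Hence the new point minimizes $t'f+\Phi$ to within $O(\beta^3)$. By (9) its distance from $x(t')$ is $O(\beta^{3/2})\le\beta$, as required.

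After each step, fact 3 gives $f(x)-f(x(t))=O(\sqrt\vartheta/t)$ and $f(x(t))-\min_Pf\le\vartheta/t$. We stop when $t$ is a large enough multiple of $\vartheta/\epsilon$. ■

### 2.3. Dependence on the accuracy

**Lemma 8.** Let $E$ be an ellipsoid in the nonnegative orthant. Let $A$ be a set of indices, and put $\mu(x)=\sum_{k\in A}x_k$. There are weights $c_k\ge0$ with $\sum_{k\in A}c_k\le4$ such that $x_k\le c_k\mu(x)$ for all $x\in E$ and $k\in A$.

**Proof.** The sections of $E$ on which $\mu$ is constant are centrally symmetric. Their centers lie on a segment with ends $x^0,x^1\in E$. Let $\alpha_0x^0+\alpha_1x^1$ be the center of the section through $x$, written as a convex combination. The reflection of $x$ in this center is nonnegative, so $x\le2\alpha_0x^0+2\alpha_1x^1$. Also $\alpha_l\mu(x^l)\le\mu(x)$ for $l=0,1$. Take $c_k=2\sum_lx^l_k/\mu(x^l)$, omitting any term with $\mu(x^l)=0$. ■

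**Proof of Theorem 3.** Let $T=\lfloor c\min\{n,\sqrt n\,L\}\rfloor$ for a small constant $c$. Put $\delta=1/\sqrt n$ and $\rho=1-32\delta$. Choose distinct indices $j_1,\dots,j_T$ at random, and define
$$\mu_t(x)=(1+\delta)^{-T}+\sum_{k\notin\{j_1,\dots,j_t\}}x_k,\qquad f_m(x)=\max_{1\le t\le m}\rho^t\big(\delta\mu_t(x)-x_{j_t}\big),\qquad f=f_T .$$
The point with $x_{j_t}=\delta(1+\delta)^{-t}$ and all other coordinates zero lies in $P$, and $f=0$ there.

Suppose that $x\ge0$ and $x_{j_m}\le32\mu_m(x)/n$. Then the $m$th term of $f(x)$ is at least $\rho^{m+1}\delta\mu_m(x)$, which bounds every later term. So
$$f(x)=f_m(x)\ge\rho^{T+1}\delta(1+\delta)^{-T}.\tag{10}$$

Given $E$, the oracle exposes new indices one at a time. It stops at the first $j_m$ whose weight in Lemma 8 is at most $16/n$, where $A$ is the set of indices not exposed before $j_m$. Each trial succeeds with probability at least $1/2$. After a success, (10) holds on all of $E$. The oracle then returns a minimizer of $f_m$ over $E$, which depends on no later index.

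Treat the output as a last query on a single point. If there are at most $T/10$ queries in all, then with probability at least $4/5$ the indices do not run out, and the output satisfies (10). The function $(f+1)/(2\sqrt n)$ has values in $[0,1]$ on $P$. Its error at the output is at least $e^{-O(T/\sqrt n)}/(2n)$, which exceeds $\epsilon$ if $c$ is small. ■

## 3. Conclusions

For general convex objectives on the simplex or the cube, the reduction from polytopes to ellipsoids costs $n^{1/2+o(1)}$ minimizations at accuracy $n^{-5}$. Randomization, ellipsoids that leave the polytope, and polynomial models of degree $o(\log n)$ do not lower this exponent.

These are bounds on queries, and the objective in Theorem 1 is neither linear nor quadratic. They do not exclude faster methods that exploit such structure. We have proved that the factor $L$ is necessary only for inscribed ellipsoids, and only for $L=O(\sqrt n)$.

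## Appendix

**Proof of Lemma 2.** First consider the function $|s|^\alpha$ on $R$, with $\alpha>1$. The ratio $D(s|t)/D(t|s)$ is homogeneous of degree zero. On the unit circle it is continuous off the diagonal and tends to $1$ at the diagonal. So it is bounded by a constant that depends only on $\alpha$.

Apart from its weight $1/T$, each non-quadratic term of $G$ has the form $\pi(\|x\|_\alpha)$ on a block $x$ of variables. Here $\pi$ is convex and nondecreasing, $\pi(0)=0$, and
$$\pi'(s)=\beta s^{\beta-1}\quad\text{for } s>s_*=\eta^{1/\beta}.$$
The pair $(\alpha,\beta)$ is $(r,p)$ for $\phi$ and $(p,r)$ for $\psi$. We claim that such a term satisfies $D(x|x')\le C(D(x'|x)+\eta)$.

Let $A=\|x\|_\alpha$, $A'=\|x'\|_\alpha$ and $U=\max\{A,A'\}$. In all cases $D(x|x')\le C\max\{U,s_*\}^\beta$.

*Case 1.* $U\le4s_*$. Then $D(x|x')\le C\eta$.

*Case 2.* $U>4s_*$ and $\min\{A,A'\}\le U/2$. By Hölder's inequality, $D(x'|x)\ge D_\pi(A'|A)$. Since $\pi'(s)=\beta s^{\beta-1}$ on $[U/2,U]$, this is at least $U^\beta/C$.

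*Case 3.* Otherwise $A$ and $A'$ exceed $s_*$ and are within a factor of two. We have
$$D(x'|x)=D_\pi(A'|A)+\beta A^{\beta-1}A'\,\Theta\Big(\frac{x'}{A'}\Big|\frac xA\Big),$$
where $\Theta$ is the divergence of $\frac1\alpha\sum|x_k|^\alpha$. By the scalar case, exchanging $x$ and $x'$ changes each summand by at most a constant factor.

This proves the claim. The quadratic terms have symmetric divergences, and the other terms have total weight at most $2$. Summing gives the first inequality of the lemma.

For the second, let $k(s)=D_G(\xi+sh|\xi)$. For almost all $s$,
$$sk'(s)-k(s)=D_G(\xi|\xi+sh)\le C(k(s)+\eta).$$
Integrating $k'/(k+\eta)\le(C+1)/s$ from $1$ to $2$ gives $k(2)\le2^{C+1}(k(1)+\eta)$. ■
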